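\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,fullpage,parskip}
\usepackage[colorlinks=true]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{question}[theorem]{Question}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\cM}{\mathcal{M}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\dist}{dist}

\title{Stable Matching: A Square-Root Law for Preference Changes\\ in Uniformly Random Markets}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A matching that is stable both before and after a change in preferences need not exist. We ask how many pairs must then be broken to restore stability. We study markets with $n$ workers, $n$ firms, and complete, independent, uniformly random preference lists.

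Suppose that $k$ agents, divided in any way between the two sides, redraw their lists, where $\ln n\ll k\ll n$. We show that with high probability the closest stable matchings of the old and the new instance differ in $(1+o(1))\sqrt{2kn}$ pairs. The egalitarian stable matching, which can be chosen before the change, attains this value. With high probability it also withstands an adversary: for a constant $c>0$, after \emph{any} reordering of $k\le c\sqrt n/\ln n$ lists it can be repaired by breaking $O(\sqrt{kn\ln n})$ pairs. This range is optimal up to the logarithm, since for every stable matching some reordering of $O(\sqrt n)$ lists forces $99\%$ of its pairs to be broken. Finally, we analyze the rerunning of deferred acceptance after random changes. The number of pairs it breaks, divided by the optimum, converges in distribution to an explicit law of mean $\pi/2$ when $\ln^2 n\ll k\ll n/\ln^2 n$, and to $1$ when $n/\ln^2 n\ll k\ll n$.
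\end{abstract}

\section{Introduction}

A stable matching~\cite{GS} is computed from reported preferences, and some of these reports may be revised after the matching has been announced. Let $A$ be the original instance and $B$ the revised one, and let $\cM_A$ and $\cM_B$ be their sets of stable matchings. The best one can hope for is a \emph{robust} stable matching, that is, a member of $\cM_A\cap\cM_B$. Gangam, Mai, Raju and Vazirani~\cite{GMRV} studied this intersection when $p$ workers and $q$ firms reorder their lists. They proved that it is a sublattice, with an integral polytope, if $\min(p,q)\le1$, and that both properties can fail at $(2,2)$.

These results leave aside the case in which the intersection is empty. Some agents must then be rematched, and one would like to know how many. In the worst case a single swap rematches everybody. Let the list of worker $w_i$ begin with $f_i,f_{i+1}$ and the list of firm $f_i$ begin with $w_{i-1},w_i$, omitting indices that are out of range. The only stable matching pairs $w_i$ with $f_i$. If $w_1$ swaps its first two choices, the only stable matching pairs $w_i$ with $f_{i+1}$, cyclically.

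In this paper we study typical instances, using the classical uniform model of Knuth~\cite{Knuth} and Pittel~\cite{Pit89,Pit92}. Experiments of Boehmer, Heeger and Niedermeier~\cite{BHN} found that a few random changes often force many rematchings, and that rerunning deferred acceptance comes close to the minimum. We prove asymptotic forms of both observations, with exact constants.

\subsection{Our contributions}

Let $\dist(M,M')$ be the number of workers whose partners differ in $M$ and $M'$. For sets of matchings, take the minimum over their members. Thus a robust stable matching exists exactly when $\dist(\cM_A,\cM_B)=0$.

\begin{question}\label{q}
If $k$ agents change their preferences, how large is $\dist(\cM_A,\cM_B)$? Can one choose $M\in\cM_A$, without knowing $B$, so that $\dist(M,\cM_B)$ is nearly as small?
\end{question}

We answer Question~\ref{q} for a uniformly random instance $A$ with $n$ agents on each side, when all lists remain complete and $k$ is in the ranges of Figure~\ref{fig}. The relevant feature of a stable matching $M$ is $\lambda(M)$, the smaller of the average rank that workers give their partners and the average rank that firms give theirs. It is about $\ln n$ for the outcome of deferred acceptance (DA). Its largest value is about $\sqrt n$, and the egalitarian stable matching reaches this value.

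\begin{itemize}
\item \emph{Random changes.} If $k=p+q$ agents redraw their lists and $\ln n\ll k\ll n$, the distance is $(1+o(1))\sqrt{2kn}$. So when a fraction $\eps=k/2n$ of the agents redraw, a fraction of about $2\sqrt\eps$ of the pairs must be broken. The split between $p$ and $q$, which decides the structure of $\cM_A\cap\cM_B$, does not affect this value. Every $M$ with $\lambda(M)\ge C\ln n$ attains it, so knowing $B$ in advance does not help to first order.
\item \emph{Arbitrary changes.} Let an adversary see $A$ and $M$, and then choose $k$ agents and their new lists. For $k\le c\lambda(M)/\ln n$ the distance is $O(\sqrt{kn\ln n})$. With $C_\eps\lambda(M)$ changes the adversary can force a distance of $(1-\eps)n$. Hence the egalitarian matching tolerates $n^{1/2-o(1)}$ arbitrary changes, no stable matching tolerates more than $O(\sqrt n)$, and the outcome of DA tolerates at most $O(\ln n)$.
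\item \emph{Deferred acceptance.} After random changes, rerunning DA is asymptotically optimal if $n/\ln^2n\ll k\ll n$. If $\ln^2n\ll k\ll n/\ln^2n$, it exceeds the optimum by a random factor. The limit law of this factor is that of $(1-V^2)^{-1/2}$, with $V$ uniform on $(-1,1)$.
\end{itemize}

The main tool is a \emph{product law} (Theorem~\ref{thm:product}). Take any $M\in\cM_A$ and $M'\in\cM_B$ at distance $O(\sqrt{kn})$, after random changes with $\ln n\ll k\ll n$. If $u$ unchanged workers prefer $M'$ and $d$ prefer $M$, then
\[
ud=(1+o(1))\,kn/2 .
\]
This gives $u+d\ge(1-o(1))\sqrt{2kn}$. For the upper bound we walk through the lattice of $B$ until $u$ and $d$ are nearly equal.

\begin{figure}[ht]
\centering
\renewcommand{\arraystretch}{1.3}
\begin{tabular}{|c|c|c|c|}
\hline
\textbf{Changes} & \textbf{Range of $k$} & \textbf{Distance} & \textbf{Value}\\ \hline
random & $\ln n\ll k\ll n$ & $\cM_A$ to $\cM_B$ & $(1+o(1))\sqrt{2kn}$ [Thm.~\ref{thm:random}]\\
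worst case & $1\le k\le c\lambda(M)/\ln n$ & $M$ to $\cM_B$ & $O(\sqrt{kn\ln n})$ [Thm.~\ref{thm:adv}]\\
worst case & $k\ge C_\eps\lambda(M)$ & $M$ to $\cM_B$ & at least $(1-\eps)n$ [Thm.~\ref{thm:break}]\\
random & $\ln^2n\ll k\ll n/\ln^2n$ & DA to DA & $\sqrt{2kn/(1-V^2)}$ in law [Thm.~\ref{thm:da}]\\
random & $n/\ln^2n\ll k\ll n$ & DA to DA & $(1+o(1))\sqrt{2kn}$ [Thm.~\ref{thm:da}]\\ \hline
\end{tabular}
\caption{The number of broken pairs when $k$ lists of a uniformly random $n\times n$ instance change. All statements are asymptotic as $n\to\infty$.}
\label{fig}
\end{figure}

\section{Related Work}

Robust stable matchings were introduced by Mai and Vazirani~\cite{MV}. Arbitrary changes by one agent were treated in~\cite{GMRV22}, and by several agents in~\cite{GMRV}. Miyazaki and Okamoto~\cite{MO} showed that deciding whether $\cM_A\cap\cM_B$ is nonempty is NP-complete. Chen, Skowron and Sorge~\cite{CSS} asked for stability under all small sets of swaps, and Genc et al.~\cite{Genc} asked for matchings that are easy to repair when pairs break up.

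Bredereck et al.~\cite{BCKLN} showed that a stable matching of $B$ nearest to a given $M$ can be found in polynomial time. The egalitarian stable matching can also be found in polynomial time~\cite{ILG}, so our upper bounds are achieved by efficient algorithms. Besides~\cite{BHN}, there are experiments by Boehmer and Boehmer~\cite{BB}, in which egalitarian matchings tended to survive random swaps better than the outcome of DA.

Other perturbations of random markets are known to have drastic effects. One extra agent collapses the set of stable matchings (Ashlagi, Kanoria and Leshno~\cite{AKL}). One truncated list can nearly reverse the advantage of the proposing side (Kupfer~\cite{Kupfer}). It therefore matters that, as in~\cite{GMRV}, we keep the sides equal and the lists complete. Ahlberg, Deijfen and Sfragara~\cite{ADS} studied resampling in a different model, where both members of a pair see the same cost and the stable matching is unique. We are not aware of an earlier asymptotic estimate of $\dist(\cM_A,\cM_B)$ in the uniform model.

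Our calculations start from Knuth's integral formula~\cite{Knuth} and Pittel's way of estimating it~\cite{Pit89,Pit92}. The closest technical work is the second-moment calculation of Lennon and Pittel~\cite{LP}, who estimate the probability that two matchings are stable in \emph{one} instance. Lemma~\ref{lem:pairs} follows their approach of classifying agents by the matching they prefer. It treats two correlated instances, and the Poisson factor that gives the product law comes from the changed agents. Lemma~\ref{lem:single} consists of estimates of a standard kind; see Ashlagi, Braverman and Zhao~\cite{ABZ} for related results on approximately stable matchings. Our analysis of DA uses its sequential form~\cite{MW} and Wilson's comparison with coupon collecting~\cite{Wilson}. It also uses the idea of Knuth, Motwani and Pittel~\cite{KMP} of prolonging the run by letting one firm refuse offers.

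\section{Preliminaries}

We write $a\ll b$ for $a/b\to0$, and ``w.h.p.'' for ``with probability tending to $1$ as $n\to\infty$''. The letters $c$ and $C$ denote positive constants that may differ between statements. Proofs of lemmas marked ${}^\dagger$ are in Appendix~\ref{app}.

\subsection{Stable matchings and rotations}

There are $n$ workers and $n$ firms, each with a strict order on all agents of the other side. Matchings are perfect unless stated otherwise, and $M(a)$ is the partner of agent $a$. A worker and a firm \emph{block} $M$ if each prefers the other to its partner. A matching with no blocking pair is \emph{stable}.

We use the following standard facts~\cite{GI}. Worker-proposing DA, run in any order, returns the worker-optimal stable matching. A pair that is rejected during the run belongs to no stable matching. The firm-optimal stable matching gives every worker its worst stable partner.

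A \emph{rotation} of length $\ell$, exposed in a stable matching $M$, is a cyclic sequence of pairs $(w_0,f_0),\dots,(w_{\ell-1},f_{\ell-1})$ of $M$ such that $f_{i+1}$ is the first firm after $f_i$ on the list of $w_i$ that prefers $w_i$ to its partner. \emph{Eliminating} the rotation moves each $w_i$ to $f_{i+1}$ and gives another stable matching. Some sequence of eliminations leads from the worker-optimal to the firm-optimal stable matching.

\subsection{Random instances and random changes}

In a \emph{uniform instance}, every agent has an independent uniform \emph{cost} in $[0,1]$ for every agent of the other side, and prefers lower costs. The cost of worker $w$ for firm $f$ is $X(w,f)$. The cost of an agent in a matching is its cost for its partner, and $s(M)$ is the total cost of the workers in $M$.

\begin{definition}
Fix a set $P$ of $p$ workers and a set $Q$ of $q$ firms, the \emph{changed} agents, and put $k=p+q$. A \emph{random pair with $k$ changes} consists of a uniform instance $A$ and the instance $B$ obtained by independently redrawing all costs of the changed agents.
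\end{definition}

Let $r_W(M)$ be the average rank that workers give their partners, and define $r_F(M)$ likewise for firms. Put $\lambda(M)=\min(r_W(M),r_F(M))$. An \emph{egalitarian} stable matching is one that minimizes $r_W+r_F$.

\begin{theorem}[Pittel~\cite{Pit89,Pit92}]\label{thm:pittel}
In a uniform instance, w.h.p.\ the least and greatest values of $r_W$ over stable matchings are $(1+o(1))\ln n$ and $(1+o(1))n/\ln n$. Moreover, $r_Wr_F=(1+o(1))n$ uniformly over stable matchings, and the least value of $r_W+r_F$ is $(2+o(1))\sqrt n$.
\end{theorem}

Hence $(1-o(1))\ln n\le\lambda(M)\le(1+o(1))\sqrt n$ for all stable $M$, and an egalitarian matching has $\lambda=(1+o(1))\sqrt n$.

By Chernoff bounds and a union bound, there is a constant $C_0$ such that w.h.p.\ the following holds for every agent. Its $j$th smallest cost $x$ satisfies $j\le2nx+C_0\ln n$ and $nx\le2j+C_0\ln n$, and its costs cut $[0,1]$ into gaps of length at most $C_0\ln n/n$. In particular, for every matching,
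\begin{equation}\label{eq:rank}
r_W(M)\le2s(M)+C_0\ln n,\qquad s(M)\le2r_W(M)+C_0\ln n .
\end{equation}
Throughout, $L=\frac14\ln n$ and $\eta=L^{-1/4}$.

\subsection{Nearly stable matchings}\label{sec:pin}

\begin{definition}
Let $R$ be a set of agents. A matching $M$ is \emph{stable off $R$} if every blocking pair contains an agent of $R$. We write $s_R(M)$ for the total cost of the workers outside $R$.
\end{definition}

Both notions depend only on the costs of agents outside $R$. If $B$ differs from $A$ only on $R$, then every stable matching of $B$ is stable off $R$ in $A$.

Say that $R$ is \emph{pinned} to $M$ if each agent of $R$ has cost at most $1/n$ for its partner and cost above $1/n$ for everyone else. This event has probability at least $(3n)^{-|R|}$ and is independent of the costs of the other agents. If $M$ is stable off $R$ and $R$ is pinned to $M$, then $M$ is stable and $0\le s(M)-s_R(M)\le|R|/n$.

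This gives the \emph{pinning bound}. Take any condition that depends only on the costs of agents outside $R$. The expected number of matchings that satisfy it and are stable off $R$ is at most $(3n)^{|R|}$ times the expected number that satisfy it, are stable, and have $R$ pinned.

The same bound, with the factor $(3n)^{2|R|}$, holds for pairs $(M,M')$ that are stable off $R$ in $A$ and in $B$ respectively. For this we first add $R$ to the set of changed agents, which does not alter the joint law of the costs outside $R$. We then pin $R$ to $M$ in $A$ and to $M'$ in $B$. In either case, summing over all sets $R$ of size $j$ makes the total factor at most $n^{4j}$ for large $n$.

\begin{lemma}${}^\dagger$\label{lem:single}
There is a constant $C$ such that, for each fixed $\delta>0$, a uniform instance w.h.p.\ has the following property. If $|R|\le n^{2/3}$ and $M$ is stable off $R$, then:
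\begin{enumerate}
\item[(a)] $s_R(M)\ge L$;
\item[(b)] every worker outside $R$ has cost at most $C(|R|+1)\,s_R(M)\ln n/n$;
\item[(c)] at most $2\delta n$ workers outside $R$ have cost at most $\delta s_R(M)/n$;
\item[(d)] if there is a firm that no worker $w\notin R$ prefers to $M(w)$, then $s_R(M)\le C(|R|+1)\ln n$.
\end{enumerate}
The same holds with the two sides exchanged.
\end{lemma}

\subsection{Deferred acceptance in continuous time}\label{sec:process}

Put $Z(w,f)=-\ln(1-X(w,f))$. These are independent exponential variables of mean $1$. Each worker has a \emph{threshold} $z_w(t)$, initially $0$. Workers enter in a fixed order, and one worker is \emph{active} at a time. The active worker $w$ raises its threshold at unit speed and proposes to $f$ when the threshold reaches $Z(w,f)$. If $f$ already holds a worker, it rejects the worse of the two, who is then the active worker. Otherwise $f$ holds $w$ and the next worker enters. Thus $\sum_wz_w(t)=t$.

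Let $T_A(f)$ be the time of the first proposal to $f$ in instance $A$. The run ends at time $T_A=\max_fT_A(f)$. The \emph{last firm}, which attains this maximum, receives only one proposal. So in any instance, no worker prefers the last firm to its worker-optimal partner. In a uniform instance, memorylessness shows that the firms still without a proposal receive one independently at rate $1$. Hence the times $T_A(f)$ are independent exponentials of mean $1$.

The \emph{run without $f$} is the same process with $f$ deleted. It continues forever, since a worker rejected by all firms simply keeps raising its threshold. Its $n-1$ first-proposal times are again independent exponentials. It does not depend on the variables $Z(\cdot,f)$, and it agrees with the full run until time $T_A(f)$. In terms of its thresholds,
\begin{equation}\label{eq:hit}
T_A(f)>t\iff Z(w,f)>z_w(t)\text{ for all }w .
\end{equation}
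Let $M_t$ be its partial matching at time $t$, completed arbitrarily to a matching of all $2n$ agents. Let $R_t$ consist of $f$ and the workers not held at time $t$. Then $M_t$ is stable off $R_t$, because a firm that has rejected a worker holds a better one. Put $t_\pm=\ln n\pm\frac12\ln\ln n$.

\begin{lemma}${}^\dagger$\label{lem:run}
In a uniform instance, w.h.p.\ the following holds for every firm $f$ and every $t\in[t_-,n^{2/3}]$. In the run without $f$ we have $|R_t|\le\ln n+2$, every threshold is $O(t\ln^2n/n)$, and $s_{R_t}(M_t)=(1-o(1))t$.
\end{lemma}

\section{Results}

Section~\ref{sec:product} proves the product law, and Section~\ref{sec:balance} shows how to make its two factors nearly equal. Sections~\ref{sec:random} and~\ref{sec:adv} apply this to random and to arbitrary changes. Section~\ref{sec:da} treats deferred acceptance.

\subsection{The product law}\label{sec:product}

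Let $(A,B)$ be a random pair, and let $M$ and $M'$ be stable off $R$ in $A$ and in $B$ respectively. Write $x_w$ for the cost of $w$ in $M$ under $A$, and $x'_w$ for its cost in $M'$ under $B$. Put $s=\sum_{w\notin R}x_w$ and $s'=\sum_{w\notin R}x'_w$.

A worker outside $P\cup R$ is \emph{up} if it prefers $M'$ and \emph{down} if it prefers $M$. Let $u$ and $d$ be the numbers of up and down workers. We use these two counts for arbitrary $B$ as well. When $R=\emptyset$,
\begin{equation}\label{eq:dist}
u+d\le\dist(M,M')\le u+d+k .
\end{equation}

Call the pair \emph{regular} if $L\le s,s'\le n/L-|R|/n$ and at most $\eta k$ workers of $P\setminus R$ have $x_w>\eta$. Call it \emph{$\eps$-proportional} if each of
\[
\Big|\sum_{w\text{ up}}(x_w-x'_w)-\frac{us}n\Big|,\qquad
\Big|\sum_{w\text{ down}}(x'_w-x_w)-\frac{ds}n\Big|,\qquad
\sum_{w\in P\setminus R}(x_w+x'_w)
\]
is at most $\eps s\sqrt{k/n}$. Proportionality is needed only in Section~\ref{sec:da}.

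\begin{lemma}${}^\dagger$\label{lem:pairs}
Let $(A,B)$ be a random pair with $0\le k\le n/12$ changes. Let $u,d\le2n/3$, and put $\mu=2(u+k)(d+k)/n$. Consider the pairs in $\cM_A\times\cM_B$ with counts $u$ and $d$, taking $R=\emptyset$.
\begin{enumerate}
\item[(a)] The expected number of them with $s,s'\ge16$ is at most $n^{O(1)}e^{O(k)}e^{-ud/n}$, with absolute implied constants.
\item[(b)] If $1\le k\ll n$ and $u,d\le K\sqrt{kn}$ for a fixed $K$, the expected number of regular ones is at most
\[
n^{O(1)}e^{o(k)}\sum_{h=0}^k\binom kh\Big(\frac2L\Big)^{k-h}\,\frac{e^{-\mu}\mu^h}{h!}.
\]
\item[(c)] Under the hypotheses of (b), for fixed $\eps>0$, the expected number of regular ones that are not $\eps$-proportional is at most $n^{O(1)}e^{-c\sqrt{kn}}$, where $c=c(K,\eps)>0$.
\end{enumerate}
\end{lemma}

In (b), $h$ counts the changed agents who get a new partner. The factor $(2/L)^{k-h}$ forces $h$ to be close to $k$, and the Poisson probability forces $\mu$ to be close to $h$.

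\begin{theorem}[Product law]\label{thm:product}
There is a constant $C$ with the following property. Let $(A,B)$ be a random pair with $k$ changes, where $\ln n\ll k\ll n$. Let $0\le r\ll k/\ln n$, and fix $K,\eps>0$. Then w.h.p., for every $R$ with $|R|\le r$ and every regular pair $(M,M')$ that is stable off $R$ in $A$ and $B$ respectively:
\begin{enumerate}
\item[(a)] if $u,d\le2n/3$, then $ud\le Ckn$;
\item[(b)] if $u,d\le K\sqrt{kn}$, then $|2ud-kn|\le\eps kn$ and the pair is $\eps$-proportional.
\end{enumerate}
\end{theorem}

\begin{proof}
Pinning preserves regularity and the counts $u,d$. It changes $k$ and $s$ by factors $1+o(1)$, so a violation remains a violation with $\eps/2$ in place of $\eps$ and $C/2$ in place of $C$. The pinning bound and the sum over $u,d$ cost a factor $n^{4r+O(1)}=e^{o(k)}$. It therefore suffices to take $R=\emptyset$ and to bound the expected number of violating pairs with given $u,d$ by $e^{-\Omega(k)}$. Lemma~\ref{lem:pairs}(a) does this for (a), and Lemma~\ref{lem:pairs}(c) does it for proportionality.

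Now let $u,d\le K\sqrt{kn}$ and $|2ud-kn|>\eps kn$, where we may assume $\eps<1$. Then $\mu=2ud/n+o(k)=O(k)$. In Lemma~\ref{lem:pairs}(b), the terms with $h\le(1-\eps/2)k$ sum to at most $2^k(2/L)^{\eps k/2}\le e^{-k}$. For the other terms $|h-\mu|\ge\eps k/3$, so
\[
e^{-\mu}\mu^h/h!\le e^{-(\sqrt h-\sqrt\mu)^2}=e^{-\Omega(k)} .
\]
Their coefficients sum to at most $(1+2/L)^k=e^{o(k)}$.
\end{proof}

For arbitrary changes we use the following version, which concerns $A$ alone. It says that any two nearly stable matchings are nearly comparable in the workers' order.

\begin{lemma}\label{lem:chain}
A uniform instance w.h.p.\ has the following property. If $|R|\le n^{2/3}$, both $M$ and $M'$ are stable off $R$, and the counts outside $R$ satisfy $u,d\le2n/3$, then $ud\le C(|R|+1)\,n\ln n$.
\end{lemma}

\begin{proof}
By Lemma~\ref{lem:single}(a) we need only consider pairs with $s,s'\ge16$. Apply the pinning bound, starting from a random pair with no changes, and then Lemma~\ref{lem:pairs}(a) with $k=|R|$. The expected number of violations with $|R|=j$ is at most $n^{4j+O(1)}e^{O(j)}n^{-C(j+1)}$. For large $C$ the sum over $j$ tends to $0$.
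\end{proof}

\subsection{Balancing along the lattice}\label{sec:balance}

Lemma~\ref{lem:chain} bounds the steps of the lattice, simultaneously for all instances near $A$.

\begin{lemma}\label{lem:rot}
A uniform instance $A$ w.h.p.\ has the following property. If $B$ differs from $A$ in $k$ lists, where $0\le k\le\sqrt n$, then every rotation of $B$ has length $O(\sqrt{(k+1)n\ln n})$.
\end{lemma}

\begin{proof}
Let $(w_0,f_0),\dots,(w_{\ell-1},f_{\ell-1})$ be exposed in $M\in\cM_B$, with $\ell\ge4$, and put $b=\lfloor\ell/2\rfloor$. Obtain $M_1$ from $M$ by moving $w_i$ to $f_{i+1}$ for $0\le i\le b-2$, and moving $w_{b-1}$ to $f_0$.

We claim that $M_1$ is stable off $\{w_{b-1},f_0\}$ in $B$. Suppose that $(w,f)$ blocks $M_1$, with $w\ne w_{b-1}$ and $f\ne f_0$. Firm $f$ is no worse off in $M_1$ than in $M$, so it prefers $w$ to $M(f)$. Since $M$ is stable, $w$ prefers $M(w)$ to $f$. Thus $w$ is one of the moved workers $w_i$, and $f$ lies strictly between $f_i$ and $f_{i+1}$ on its list. This contradicts the definition of a rotation.

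Define $M_2$ in the same way from the pairs with indices $b,\dots,2b-1$. Let $R$ consist of the $k$ changed agents and the four exceptional ones. Both matchings are stable off $R$ in $A$, and for $(M_1,M_2)$ both counts lie between $b-1-k$ and $n/2$. Lemma~\ref{lem:chain} gives $b\le k+1+\sqrt{C(k+5)n\ln n}$.
\end{proof}

\begin{lemma}\label{lem:balance}
A uniform instance $A$ w.h.p.\ has the following property. Let $M\in\cM_A$ satisfy $\lambda(M)\ge3C_0\ln n$. Let $B$ differ from $A$ in at most $n/10$ lists and have no rotation longer than $\ell$. Suppose that the unchanged workers have total cost at most $\lambda(M)/300$ in the worker-optimal matching of $B$, and that the same holds for the unchanged firms in its firm-optimal matching. Then $|u-d|\le\ell$ for some $M'\in\cM_B$.
\end{lemma}

\begin{proof}
By \eqref{eq:rank}, $s=s(M)\ge\lambda(M)/3$. By Lemma~\ref{lem:single}(c), at most $n/5$ workers have cost at most $s/10n$ in $M$. In the worker-optimal matching of $B$ the unchanged workers have total cost at most $s/100$, so at most $n/10$ of them have cost above $s/10n$. For this matching, therefore, $u\ge3n/5>d$.

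Symmetrically, at least $3n/5$ unchanged firms prefer the firm-optimal matching of $B$ to $M$. The new partner of such a firm is either changed or down, since otherwise the two would block $M$ in $A$. For this matching, therefore, $d\ge n/2\ge u$.

Pass from the first matching to the second by eliminating rotations. Each step changes $u-d$ by at most $2\ell$, so $|u-d|\le\ell$ at some point.
\end{proof}

\subsection{Random changes}\label{sec:random}

\begin{theorem}\label{thm:random}
Let $(A,B)$ be a random pair with $k$ changes, where $\ln n\ll k\ll n$. Then w.h.p.
\[
\dist(\cM_A,\cM_B)=(1+o(1))\sqrt{2kn}.
\]
Moreover, for an absolute constant $C$, w.h.p.\ $\dist(M,\cM_B)=(1+o(1))\sqrt{2kn}$ uniformly over all $M\in\cM_A$ with $\lambda(M)\ge C\ln n$. These include the egalitarian stable matchings of $A$.
\end{theorem}

\begin{proof}
We first check that w.h.p.\ all pairs in $\cM_A\times\cM_B$ are regular. Both instances are uniform, so Lemma~\ref{lem:single}(a), Theorem~\ref{thm:pittel} and \eqref{eq:rank} give $L\le s,s'\le n/L$. In the firm-optimal matching of $A$, at most $n/(L\eta)=\eta^3n$ workers then have cost above $\eta$. Given its size, this set of workers is uniformly distributed. By Markov's inequality it contains more than $\eta k$ members of $P$ with probability at most $\eta^2+o(1)$. Workers have no higher costs in the other stable matchings of $A$.

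For the lower bound, take any pair at distance at most $\sqrt{2kn}$. By \eqref{eq:dist} and Theorem~\ref{thm:product}(b), its distance is at least $u+d\ge2\sqrt{ud}=(1+o(1))\sqrt{2kn}$.

For the upper bound, apply Lemma~\ref{lem:single}(d), with $R=\emptyset$, to the uniform instance $B$ and its last firm. It shows that the workers have total cost $O(\ln n)$ in the worker-optimal matching of $B$. The same holds for the firms in the firm-optimal matching. Lemma~\ref{lem:rot}, applied to $B$ with no changes, bounds its rotations by $O(\sqrt{n\ln n})=o(\sqrt{kn})$.

If $\lambda(M)\ge C\ln n$ with $C$ large, Lemma~\ref{lem:balance} now gives $M'\in\cM_B$ with $|u-d|=o(\sqrt{kn})$. Since $u+d\le n$, both counts are at most $2n/3$. Theorem~\ref{thm:product}(a) shows that both are $O(\sqrt{kn})$. Part (b) then shows that both are $(1+o(1))\sqrt{kn/2}$. Finally use \eqref{eq:dist} and $k=o(\sqrt{kn})$.
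\end{proof}

\subsection{Arbitrary changes}\label{sec:adv}

In the next theorem only $A$ is random. The changed agents and their new lists may depend on $A$ and $M$ in any way.

\begin{theorem}\label{thm:adv}
There are constants $c,C>0$ such that a uniform instance $A$ w.h.p.\ has the following property. For every $M\in\cM_A$, every $k$ with $1\le k\le c\lambda(M)/\ln n$, and every instance $B$ obtained from $A$ by reordering at most $k$ lists,
\[
\dist(M,\cM_B)\le C\sqrt{kn\ln n}.
\]
\end{theorem}

\begin{proof}
Let $R$ be the set of changed agents. By Theorem~\ref{thm:pittel}, $k=O(\sqrt n/\ln n)$. Every stable matching of $B$ is stable off $R$ in $A$. By Lemma~\ref{lem:single}(d), applied to the last firm of $B$, the unchanged workers have total cost $O(k\ln n)$ in the worker-optimal matching of $B$. The same holds for the firms in the firm-optimal matching.

For small $c$, Lemmas~\ref{lem:rot} and~\ref{lem:balance} therefore give $M'\in\cM_B$ with $|u-d|=O(\sqrt{kn\ln n})=o(n)$. In particular $u,d\le2n/3$. Lemma~\ref{lem:chain} gives $\min(u,d)=O(\sqrt{kn\ln n})$, and \eqref{eq:dist} completes the proof.
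\end{proof}

For $k\gg\ln n$, Theorem~\ref{thm:random} shows that this bound is tight up to the factor $\sqrt{\ln n}$. We next show that the range of $k$ is tight up to the factor $\ln n$. The adversary only has to make one agent unpopular.

\begin{theorem}\label{thm:break}
For every $\eps>0$ there is a constant $C_\eps$ such that a uniform instance $A$ w.h.p.\ has the following property. For every $M\in\cM_A$ there is an instance $B$, obtained by reordering at most $C_\eps\lambda(M)$ lists on one side, with $\dist(M,\cM_B)\ge(1-\eps)n$.
\end{theorem}

\begin{proof}
By symmetry we may consider only matchings with $\lambda(M)=r_W(M)$. By \eqref{eq:rank} and Theorem~\ref{thm:pittel}, they satisfy $s(M)\le C_1\lambda(M)$ for a constant $C_1$.

Fix a firm $f$ and consider the run without $f$. Let $P_t=\{w:Z(w,f)\le z_w(t)\}$. Given the run, $|P_t|$ is a sum of independent indicators with total mean at most $t$. Hence $\Pr(|P_t|>2t)\le e^{-t/3}$, and w.h.p.\ $|P_t|\le2t$ for all integers $t\ge\ln n$.

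Given $M$, put $t=\lceil(2+64C_1/\eps^2)\lambda(M)\rceil$, which lies in $[\ln n,n^{2/3}]$. Obtain $B$ by moving $f$ to the end of the lists of the workers in $P_t$. The run without $f$, up to time $t$, is the beginning of a valid run of DA on $B$. So no pair rejected by time $t$ occurs in a stable matching of $B$.

Apply Lemma~\ref{lem:run}, and Lemma~\ref{lem:single}(c) with $\delta=\eps/8$. All but $\eps n/4+O(\ln n)$ workers are held at time $t$ by a firm of cost above $\eps t/16n$. In $M$, at most $16n\,s(M)/(\eps t)\le\eps n/4$ workers have cost above this value. Every remaining worker, except possibly $M(f)$, has been rejected by its partner in $M$.
\end{proof}

\subsection{Rerunning deferred acceptance}\label{sec:da}

Theorem~\ref{thm:random} does not say what happens if we simply run DA on both instances. Let $M_A^\top$ and $M_B^\top$ be the two worker-optimal stable matchings.

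\begin{theorem}\label{thm:da}
Let $(A,B)$ be a random pair with $k$ changes, and put $\Delta=\dist(M_A^\top,M_B^\top)/\sqrt{2kn}$.
\begin{enumerate}
\item[(a)] If $n/\ln^2n\ll k\ll n$, then $\Delta\to1$ in probability.
\item[(b)] If $\ln^2n\ll k\ll n/\ln^2n$, then $\Delta$ converges in distribution to $(1-V^2)^{-1/2}$, where $V$ is uniform on $(-1,1)$. This limit has mean $\pi/2$.
\end{enumerate}
\end{theorem}

We use the product law to compare the two runs at nearby times. Let $z_w(t)$ be the thresholds of the run of $A$ without $f$, and let $z'_w(t')$ be those of the run of $B$ without $f'$. Put
\[
\gamma=\sqrt{\frac k{2n}}\,\ln n,\qquad
\Lambda(t,t')=\sum_{w\notin P}\big(z'_w(t')-z_w(t)\big)^++\sum_{w\in P}z'_w(t'),\qquad
\kappa(v)=v+\sqrt{1+v^2}.
\]

\begin{lemma}${}^\dagger$\label{lem:two}
Let $\ln^2n\ll k\ll n$ and fix $K>0$. W.h.p.\ the following holds uniformly over all firms $f,f'$ and all $t,t'\in[t_-,t_+]$ with $t'-t=2\gamma v$ and $|v|\le K$.
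\begin{enumerate}
\item[(a)] $\Lambda(t,t')=(\kappa(v)+o(1))\,\gamma$.
\item[(b)] The number of workers $w\notin P$ with $z_w(t)\ne z'_w(t')$ is $(\sqrt{1+v^2}+o(1))\sqrt{2kn}$.
\end{enumerate}
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:da}]
Let $f_A$ and $f_B$ be the last firms of the two instances. Each of $T_A$ and $T_B$ is a maximum of $n$ independent exponentials, so $T_A-\ln n$ and $T_B-\ln n$ are bounded in probability. At time $T_A$, the run of $A$ without $f_A$ has thresholds $Z(w,M_A^\top(w))$, and similarly for $B$. Put $\zeta=(T_B-T_A)/2\gamma$. If $\zeta$ is bounded in probability, Lemma~\ref{lem:two}(b) and \eqref{eq:dist} give
\begin{equation}\label{eq:zeta}
\Delta-\sqrt{1+\zeta^2}\to0\quad\text{in probability.}
\end{equation}
In case (a) we have $\gamma\to\infty$, so $\zeta\to0$ in probability, and we are done.

In case (b) we have $\gamma\to0$, and we find the limit law of $\zeta$. Choose $K_n\to\infty$ and $\eps_n\to0$ so slowly that w.h.p.\ Lemma~\ref{lem:two}(a) holds for $|v|\le K_n$ with error at most $\eps_n\gamma$. Let $\mathcal G_f$ be the event that it does so for the two runs without the same firm $f$. W.h.p.\ all the events $\mathcal G_f$ hold.

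Fix $f$, and condition on all costs in $A$ and $B$ except the workers' costs for $f$. This determines both runs without $f$, and hence $\mathcal G_f$. Assume that $\mathcal G_f$ holds. An unchanged worker has the same cost for $f$ in both instances, and a changed worker has independent costs. So \eqref{eq:hit} gives the conditional probabilities
\[
\Pr(T_A(f)>t)=e^{-t},\qquad\Pr(T_A(f)>t,\ T_B(f)>t')=e^{-t-\Lambda(t,t')}.
\]
For bounded $v$ and $t=\ln n+O(1)$, it follows that
\[
\Pr\big(T_A(f)>t,\ T_B(f)\le t+2\gamma v\big)=\gamma e^{-t}\big(\kappa(v)+O(\eps_n+\gamma)\big).
\]
Put $\delta=\sqrt{\eps_n+\gamma}$ and $I=(t,t+2\gamma\delta]$. Subtract the same identity for $(t+2\gamma\delta,\,v-\delta)$, and divide by $\Pr(T_A(f)\in I)=(1+o(1))2\gamma\delta e^{-t}$. We obtain
\[
\Pr\big(T_B(f)\le t+2\gamma v\ \big|\ T_A(f)\in I\big)=\frac{\kappa(v)-\kappa(v-\delta)}{2\delta}+o(1)\ \longrightarrow\ \Psi(v):=\frac12\Big(1+\frac v{\sqrt{1+v^2}}\Big).
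\]
The function $\Psi$ is a continuous distribution function. So, given $T_A(f)\in I$, the variable $(T_B(f)-T_A(f))/2\gamma$ converges in distribution to $\Psi$. The convergence is uniform in $f$, in $t=\ln n+O(1)$, and in the conditioning.

The conditioning also determines the time $b_f$ at which all other firms have received a proposal in the run of $A$ without $f$. We have $f=f_A$ exactly when $T_A(f)>b_f$. Fix $a>0$. Starting at $\max(b_f,\ln n-a)$, lay out consecutive intervals of length $2\gamma\delta$ whose left endpoints are at most $\ln n+a$, and call their union $J_f$. The events $\mathcal G_f\cap\{T_A(f)\in J_f\}$ are disjoint, since each implies $f=f_A$. Their total probability is at least $\Pr(|T_A-\ln n|<a)-o(1)$. Sum over the intervals and the firms, and then let $a\to\infty$. This shows that
\begin{equation}\label{eq:limit}
\big(T_B(f_A)-T_A(f_A)\big)/2\gamma\ \text{ converges in distribution to }\Psi .
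\end{equation}

It remains to show that $f_A=f_B$ w.h.p. By \eqref{eq:limit}, $T_B(f_A)-T_A(f_A)\to0$ in probability. Since $(A,B)$ and $(B,A)$ have the same law, also $T_A(f_B)-T_B(f_B)\to0$. Hence w.h.p.
\[
T_A(f_B)\ge T_B(f_B)-o(1)\ge T_B(f_A)-o(1)\ge T_A(f_A)-o(1).
\]
The gap between the two largest of $n$ independent exponentials is itself exponential of mean $1$. So $f_B=f_A$ w.h.p., and $\zeta$ has limit law $\Psi$. Under this law $V=\zeta/\sqrt{1+\zeta^2}$ is uniform on $(-1,1)$, and $1+\zeta^2=1/(1-V^2)$. Now apply \eqref{eq:zeta}.
\end{proof}

\begin{remark}
\textbf{Open Problem.} Is the factor $\sqrt{\ln n}$ in Theorem~\ref{thm:adv} necessary? Where between $\lambda(M)/\ln n$ and $\lambda(M)$ changes does the square-root bound fail?
\end{remark}

\begin{remark}
\textbf{Open Problem.} We have not determined $\dist(\cM_A,\cM_B)$ for $k=O(\ln n)$ or $k=\Theta(n)$ random changes, nor the behavior of DA when $k$ is of order $n/\ln^2n$. It would also be useful to know which models of correlated preferences obey a square-root law.
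\end{remark}

\appendix

\section{Omitted Proofs}\label{app}

We use polar coordinates in the positive orthant. Let $D$ be uniform on the simplex of nonnegative vectors in $\mathbb R^N$ with sum $1$. Then, for $F\ge0$,
\begin{equation}\label{eq:polar}
\int_{[0,\infty)^N}F(x)\,dx=\int_0^\infty\frac{\sigma^{N-1}}{(N-1)!}\,\E F(\sigma D)\,d\sigma .
\end{equation}
The vector $D$ has the law of $N$ independent exponentials divided by their sum.

\subsection{One nearly stable matching}

\begin{proof}[Proof of Lemma~\ref{lem:single}]
Fix $M$, and condition on the costs $x_w$ and $y_f$ of the workers and firms in $M$. Put $s=\sum_wx_w$. The probability that $M$ is stable is
\[
\prod_{(w,f)\notin M}(1-x_wy_f)\le\prod_fe^{-y_f(s-x_{M(f)})}.
\]
Integrating over the $y_f$ gives $\prod_w\phi(s-x_w)$, where $\phi(z)=(1-e^{-z})/z$.

The quantity $-(\ln\phi)'(z)$ is the mean of an exponential of rate $z$ conditioned to lie in $[0,1]$. It is at most $\min(1/2,1/z)$, and hence at most $3/(2s)$ when $z\ge\max(0,s-1)$. So the product is at most $e^{3/2}\phi(s)^n$. Sum over the $n!$ matchings and use \eqref{eq:polar}. The expected number of stable matchings whose vector $x$ lies in a set $\mathcal X$ is then at most
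\begin{equation}\label{eq:first}
5n\int_0^n(1-e^{-s})^n\,\Pr(sD\in\mathcal X)\,\frac{ds}s .
\end{equation}
Without the restriction to $\mathcal X$, this is at most $5n(1+\ln n)\le n^2$.

By the pinning bound, it suffices in each part to bound by $n^{-5(j+1)}$ the expected number of stable matchings that result from pinning a violation with $|R|=j$.

(a) Such a matching has $s\le L+1$. By \eqref{eq:first}, the expected number is at most $5n(L+1)(1-e^{-L-1})^{n-1}\le\exp(-n^{3/4}/4)$. This suffices because $j\le n^{2/3}$.

(b) By (a), we may assume that pinning at most doubles the total cost. Then some coordinate of $D$ exceeds $a=C(j+1)\ln n/2n$. This has probability at most $ne^{-a(n-1)}$, which suffices for large $C$.

(c) More than $2\delta n$ coordinates of $D$ are at most $\delta/n$. In the exponential representation, either the sum exceeds $3n/2$, or more than $2\delta n$ of the exponentials are at most $3\delta/2$. Both events have probability $e^{-\Omega(n)}$.

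(d) After pinning, there is a firm $f$ that no worker prefers to its partner. In the calculation above, the factor of $f$ is then $\prod_{w\ne M(f)}(1-x_w)\le e^{1-s}$. It replaces $\phi(s-x_{M(f)})\ge1/2n$. Summing over $f$, the expected number of such matchings with $s\ge C(j+1)\ln n$ is $O(n^{4-C(j+1)})$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:run}]
Let $r=\lceil\ln n\rceil$. In the run without $f$, the probability that $r$ firms have no proposal at time $t_-$ is at most
\[
\binom nre^{-rt_-}\le\big(e\sqrt{\ln n}/r\big)^r=o(1/n).
\]
So w.h.p., for all $f$ and all $t\ge t_-$, at most $r$ workers are not held. Hence $|R_t|\le r+1$.

Since $s_{R_t}(M_t)\le t$, Lemma~\ref{lem:single}(b) bounds the cost of every held worker by $O(t\ln^2n/n)$. Workers who have not entered have threshold $0$.

Let $w$ be the active worker, and let $g$ be the last firm to which it has proposed. Exchange the partners of $w$ and $M_t(g)$. Every firm other than $f$ that $w$ prefers to $g$ holds a worker it prefers to $w$. So the new matching is stable off $(R_t\setminus\{w\})\cup\{g,M_t(g)\}$, and the workers outside this set have total cost at most $t$. Lemma~\ref{lem:single}(b) gives $X(w,g)=O(t\ln^2n/n)$. The bound on the gaps between costs gives $1-e^{-z_w(t)}\le X(w,g)+2C_0\ln n/n$. If $w$ has not yet proposed, the same inequality holds with $0$ in place of $X(w,g)$.

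All these bounds are $o(1)$, and in this range $z=(1+o(1))(1-e^{-z})$. This proves the bound on the thresholds. The thresholds of the held workers sum to $t-o(1)$, which proves the last assertion.
\end{proof}

\subsection{Counting pairs of stable matchings}

\begin{proof}[Proof of Lemma~\ref{lem:pairs}]
We prove the three parts together.

\textbf{Step 1: counting patterns.}
Call an agent \emph{kept} if it has the same partner in $M$ and $M'$, and \emph{moved} otherwise. An unchanged moved agent, on either side, is up if it prefers $M'$ and down if it prefers $M$. A \emph{pattern} consists of $M$, $M'$ and these labels.

Let $u_F$ and $d_F$ count the up and down firms. Let $p_0$ and $q_0$ count the kept agents of $P$ and $Q$, let $p_1$ and $q_1$ count the moved ones, and put $h=p_1+q_1$. The number of moved agents on each side is
\[
m=u+d+p_1=u_F+d_F+q_1 .
\]

A pair of $M$ cannot have both members down, since it would block $M'$ in $B$. Put $j=m-d-d_F$. Then $j\ge0$, and given the labels there are at most $(m-d)!\,(m-d_F)!/j!$ choices of $M$ on the moved agents. Likewise a pair of $M'$ cannot have both members up. With $j'=m-u-u_F\ge0$, there are at most $(m-u)!\,(m-u_F)!/j'!$ choices of $M'$ on the moved agents. Note that $j+j'=h$ and
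\[
m-d=u+p_1,\quad m-u=d+p_1,\quad m-d_F=u_F+q_1=d+j,\quad m-u_F=d_F+q_1=u+j'.
\]
So $u,d,p_0,q_0,j$ determine all the other parameters, and
\begin{equation}\label{eq:firms}
u_F+q\le d+k,\qquad d_F+q\le u+k .
\end{equation}

The workers can be classified in $\binom p{p_0}(n-p)!/\big(u!\,d!\,(n-m-p_0)!\big)$ ways, and the firms similarly. The kept agents can be matched in $(n-m)!$ ways. Use $(u+p_1)!/u!\le(u+k)^{p_1}$, $(u_F+q_1)!/u_F!\le(d+k)^{q_1}$, and the two analogous bounds. The number of patterns with the given parameters is then at most
\begin{equation}\label{eq:count}
\binom p{p_0}\binom q{q_0}\,\frac{(n-p)!\,(n-q)!\,(n-m)!}{(n-m-p_0)!\,(n-m-q_0)!}\cdot\frac{(n\mu/2)^h}{j!\,j'!}.
\end{equation}

\textbf{Step 2: integrating over the firms.}
Fix a pattern. Condition on the costs $x_w,y_f$ in $M$ under $A$ and the costs $x'_w,y'_f$ in $M'$ under $B$. The two costs of an unchanged kept agent coincide. Apart from this, all of them are independent and uniform, and we integrate over the region where they agree with the labels.

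The pairs $(w,f)\notin M\cup M'$ are now independent. Dropping subscripts, such a pair blocks $M$ in $A$ or $M'$ in $B$ with probability
\[
\xi=xy+x'y'-a_wa_f .
\]
Here $a_w=\min(x,x')$ if $w$ is unchanged and $a_w=xx'$ if $w$ is changed, and $a_f$ is defined in the same way from $y,y'$. Both matchings are stable with probability at most $\exp(-\sum\xi)$.

We always have $a_wa_f\le\min(xy,x'y')\le(xy+x'y')/2$. If $w$ is changed and $x\le\eta$, or $f$ is changed and $y\le\eta$, then $a_wa_f\le\eta x'y'$. Give each changed agent a weight $\theta$ as follows. In part (a), $\theta=1/2$. In parts (b) and (c), $\theta=1-\eta$ if its cost in $M$ is at most $\eta$, and $\theta=1/2$ otherwise. For a pair containing a changed agent of weight $\theta$, we get
\begin{equation}\label{eq:theta}
\xi\ge\theta(xy+x'y').
\end{equation}

For an unchanged worker put $(\tilde x,\tilde x',\hat x)=(x,x',\min(x,x'))$. For a changed worker put $(\tilde x,\tilde x',\hat x)=(\theta x,\theta x',0)$. Define
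\[
S=\sum_w\tilde x_w,\qquad S'=\sum_w\tilde x'_w,\qquad\sigma=\sum_w(\tilde x_w+\tilde x'_w-\hat x_w).
\]
Let $S_f,S'_f,\sigma_f$ be these sums with the workers $M(f)$ and $M'(f)$ omitted.

Let $f$ be unchanged, and put $\hat y=\min(y,y')$. Then for every $w\notin\{M(f),M'(f)\}$,
\[
\xi\ge\hat y\,(\tilde x+\tilde x'-\hat x)+(y-\hat y)\,\tilde x+(y'-\hat y)\,\tilde x' .
\]
This is an identity for unchanged $w$, and it is \eqref{eq:theta} for changed $w$. Integrating $\exp(-\sum_w\xi)$ over the costs of $f$ therefore gives at most $1/\sigma_f$ if $f$ is kept, $1/(\sigma_fS_f)$ if $f$ is up, and $1/(\sigma_fS'_f)$ if $f$ is down.

If $f$ is changed, \eqref{eq:theta} gives $\sum_w\xi\ge\theta(yS_f+y'S'_f)$, with the weight of $f$. In part (a) the integral is at most $4/(S_fS'_f)$. In parts (b) and (c), splitting at $y=\eta$ bounds it by
\[
\big((1-\eta)^{-2}+4e^{-\eta S_f/2}\big)/(S_fS'_f)=(1+o(1))/(S_fS'_f),
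\]
because $S_f\ge L/2-2$.

In all parts, $S$, $S'$ and $\sigma$ are at least $8$, and each worker contributes at most $2$ to each of them. Thus $\sigma_f=(1-e_f)\sigma$ with $0\le e_f\le1/2$ and $\sum_fe_f\le2$. It follows that $\prod_f(\sigma/\sigma_f)\le e^4$, and the same holds for $S$ and $S'$. So the integral over all firms is at most
\begin{equation}\label{eq:afterfirms}
O(1)\,J\,\sigma^{-(n-q)}\,S^{-(u_F+q)}\,S'^{-(d_F+q)} .
\end{equation}
Here and below, $J$ stands for a factor $e^{O(k)}$ in part (a), and for a factor $e^{o(k)}$ in parts (b) and (c).

\textbf{Step 3: integrating over the workers.}
We change to the following $N=n+p+u+d$ nonnegative variables:
\begin{itemize}
\item $\hat x_w$ for the $n-p$ unchanged workers;
\item $\tilde x_w-\hat x_w$ for the $u+p$ workers that are up or changed;
\item $\tilde x'_w-\hat x_w$ for the $d+p$ workers that are down or changed.
\end{itemize}
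Their sum is $\sigma$. In part (a) the Jacobian factor is $4^p$. In parts (b) and (c), first fix the set $H$ of workers of weight $1/2$. Regularity gives $|H|\le\eta k$, so there are $e^{o(k)}$ choices of $H$. For each choice the Jacobian factor is at most $4^{\eta k}(1-\eta)^{-2k}=e^{o(k)}$. We absorb these factors in $J$.

Let $\alpha\sigma$ and $\alpha'\sigma$ be the sums of the second and third groups. Then $S'=(1-\alpha)\sigma$ and $S=(1-\alpha')\sigma$. Also $s/2\le\sigma\le s+s'$. Hence $1/\beta\le\sigma\le\beta n$, where $\beta=2$ in part (a) and $\beta=2/L$ in parts (b) and (c). The exponents in \eqref{eq:afterfirms} sum to $-(N-p_0+q_0)$. By \eqref{eq:polar}, the pattern contributes at most
\begin{equation}\label{eq:prob}
\frac{O(1)\,J}{(N-1)!}\;\E[Y]\int_{1/\beta}^{\beta n}\sigma^{p_0-q_0-1}\,d\sigma\ \le\ \frac{O(\ln n)\,J}{(N-1)!}\;\E[Y]\;n^{p_0}\beta^{k-h}
\end{equation}
to the expectation. Here
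\[
Y=(1-\alpha)^{-(d_F+q)}(1-\alpha')^{-(u_F+q)},
\]
and $\alpha,\alpha'$ are now the corresponding sums of coordinates of $D$.

The ratio $\alpha'/(1-\alpha)$ is independent of $\alpha$. So the conditional mean of the second factor of $Y$ decreases in $\alpha$, while the first factor increases. By Chebyshev's association inequality, $\E[Y]$ is at most the product of the two means. The beta integral gives
\[
\E(1-\alpha)^{-b}=\prod_{i=1}^b\Big(1+\frac{u+p}{n+d-i}\Big)\qquad\text{for integers }0\le b<n+d,
\]
and similarly for $\alpha'$. With \eqref{eq:firms},
\begin{equation}\label{eq:Y}
\E[Y]\le\prod_{i=1}^{u+k}\Big(1+\frac{u+k}{n+d-i}\Big)\prod_{i=1}^{d+k}\Big(1+\frac{d+k}{n+u-i}\Big).
\end{equation}
All denominators are at least $n/4$. Put $\tau=k(u+d+k)/n$. Replacing $k$ by $0$ on the right changes it by a factor $e^{O(\tau)}$. So the right side of \eqref{eq:Y} is at most
\begin{equation}\label{eq:Y2}
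n^{O(1)}e^{O(\tau)}\,\frac{(n+u+d)!^2\,(n+d-u)!\,(n+u-d)!}{(n+u)!^2\,(n+d)!^2}.
\end{equation}

\textbf{Step 4: combining the estimates.}
We have $N=n+m+p_0$, and
\begin{gather*}
(N-1)!\ge\frac{(n+m)!\,n^{p_0}}N,\qquad(n-p)!\,(n-q)!\le\frac{n!^2\,e^{O(\tau)}}{n^k},\\
\frac{(n-m)!}{(n-m-p_0)!\,(n-m-q_0)!}\le\frac{n^{p_0+q_0}}{(n-m)!}.
\end{gather*}
Also $(n-m)!\,(n+m)!\ge(n-u-d)!\,(n+u+d)!$, since $m\ge u+d$. Multiply \eqref{eq:count} by \eqref{eq:prob}, and use \eqref{eq:Y2} and $k=h+p_0+q_0$. The powers of $n$ cancel, leaving at most
\[
n^{O(1)}Je^{O(\tau)}\binom p{p_0}\binom q{q_0}\beta^{k-h}\,\frac{(\mu/2)^h}{j!\,j'!}\cdot\frac{n!^2\,(n+u+d)!\,(n+d-u)!\,(n+u-d)!}{(n-u-d)!\,(n+u)!^2\,(n+d)!^2}.
\]
Let $g(z)=z\ln z$, with $g(0)=0$. By Stirling's formula the last fraction is at most $n^{O(1)}e^{\psi(u,d)}$, where
\begin{align*}
\psi(u,d)={}&2g(n)+g(n+u+d)+g(n+d-u)+g(n+u-d)\\
&-g(n-u-d)-2g(n+u)-2g(n+d).
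\end{align*}
This function vanishes when $u=0$ or $d=0$, and
\[
\frac{\partial^2\psi}{\partial u\,\partial d}=\Big(\frac1{n+u+d}-\frac1{n-u-d}\Big)-\Big(\frac1{n+d-u}+\frac1{n+u-d}\Big)\le-\frac2n .
\]
Hence $\psi(u,d)\le-2ud/n=-\mu+2\tau$.

Now sum over $j$, using $\sum_{j+j'=h}1/(j!\,j'!)=2^h/h!$. Then sum over $p_0+q_0=k-h$, using Vandermonde's identity. The expected number of pairs is at most
\begin{equation}\label{eq:master}
n^{O(1)}Je^{O(\tau)}\sum_{h=0}^k\binom kh\beta^{k-h}\,\frac{e^{-\mu}\mu^h}{h!}.
\end{equation}

\textbf{Step 5: the three conclusions.}
For (a), we have $\tau=O(k)$ and $\mu^h/h!\le2^he^{\mu/2}$. So the sum in \eqref{eq:master} is at most $4^ke^{-\mu/2}\le4^ke^{-ud/n}$. For (b), we have $\tau=o(k)$, and \eqref{eq:master} is the stated bound.

For (c), consider three sets of variables in Step 3: the $u$ differences of the up workers, the $d$ differences of the down workers, and the $2p$ variables of the changed workers. Let $\mathcal B$ be the event that, for one of these sets, its share of $\sigma$ differs from its size divided by $N$ by more than $(\eps/4)\sqrt{k/n}$.

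Outside $\mathcal B$, all three shares are $o(1)$, so $s=(1+o(1))\sigma$. Moreover $N=(1+o(1))n$, $2p/N=o(\sqrt{k/n})$, and $\theta\ge1/2$. It follows that outside $\mathcal B$ the pair is $\eps$-proportional for large $n$. So, in counting the other pairs, we may replace $\E[Y]$ in \eqref{eq:prob} by
\[
\E[Y\mathbf 1_{\mathcal B}]\le\big(\E[Y^2]\Pr(\mathcal B)\big)^{1/2}.
\]
Each of the three sets has $O(\sqrt{kn})$ members. Bernstein's inequality for sums of exponentials gives $\Pr(\mathcal B)\le e^{-\Omega(\sqrt{kn})}$. The argument for \eqref{eq:Y}, with the exponents doubled, gives $\E[Y^2]\le\exp\big(O((u+d+k)^2/n)\big)=e^{O(k)}$. The right side of \eqref{eq:Y} is at least $1$, so the bound \eqref{eq:master} gains a factor $e^{O(k)-\Omega(\sqrt{kn})}$. That bound is itself at most $n^{O(1)}e^{o(k)}$, and $k=o(\sqrt{kn})$. This proves (c).
\end{proof}

\subsection{Comparing two runs}

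\begin{proof}[Proof of Lemma~\ref{lem:two}]
For now let $t$ and $t'$ range over $[t_-,200\ln n]$. Let $u$ and $d$ count the workers outside $P$ with $z'_w(t')<z_w(t)$ and with $z'_w(t')>z_w(t)$ respectively. Put
\[
G=\sum_{w\notin P}\big(z_w(t)-z'_w(t')\big)^++\sum_{w\in P}z_w(t).
\]
Then $\Lambda-G=t'-t$.

Let $R$ be the union of the two exceptional sets of Section~\ref{sec:process}. By Lemma~\ref{lem:run}, $|R|=O(\ln n)\ll k/\ln n$, and all thresholds are $O(\ln^3n/n)$. So the two completed matchings form a regular pair that is stable off $R$, with $s=(1-o(1))t$.

The workers of $R$ contribute $O(\ln n)$ to $u$ and $d$, and $O(\ln^4n/n)=o(\gamma)$ to $G$ and $\Lambda$. For the other workers, thresholds and their differences agree with the corresponding costs and differences up to a factor $1+o(1)$. Theorem~\ref{thm:product} therefore gives two facts.
\begin{enumerate}
\item[(i)] If $|u-d|\le2$, then $u,d\le C'\sqrt{kn}$ for an absolute constant $C'$.
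\item[(ii)] If $u,d=O(\sqrt{kn})$, then $ud=(1+o(1))kn/2$, $G=ut/n+o(\gamma)$ and $\Lambda=dt/n+o(\gamma)$.
\end{enumerate}

Now let $t,t'$ be as in the lemma. We claim that $u,d\le K'\sqrt{kn}$, where $K'=C'+2K$. Suppose not, and say $d\ge u$. The other case is symmetric, with $t'$ increased in place of $t$.

Keep $t'$ fixed and increase $t$ to $200\ln n$. Only one threshold moves at a time, so $u$ increases and $d$ decreases in unit steps. At the end, $s=(200-o(1))\ln n\ge100t'$, so the first paragraph of the proof of Lemma~\ref{lem:balance} applies and gives $u\ge3n/5>d$. Hence $|u-d|\le2$ at some time. By (i), at that time $u,d\le C'\sqrt{kn}$. At an earlier time $t_1\ge t$ we therefore have $d=\lceil K'\sqrt{kn}\rceil$ and $u\le C'\sqrt{kn}$. By (ii),
\[
t'-t_1=\Lambda-G\ge2K\sqrt{kn}\,t_1/n-o(\gamma)\ge\big(2\sqrt2K-o(1)\big)\gamma .
\]
This contradicts $t'-t_1\le t'-t\le2K\gamma$, and proves the claim.

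So (ii) applies at the original times, where $t=(1+o(1))\ln n$. It gives $G\Lambda=(1+o(1))\gamma^2$. Together with $\Lambda-G=2\gamma v$, this yields
\[
\Lambda+G=2\gamma\big(\sqrt{1+v^2}+o(1)\big).
\]
Part (a) follows by adding the last two equations. Part (b) follows from $u+d=(\Lambda+G+o(\gamma))\,n/t$ and $2\gamma n/\ln n=\sqrt{2kn}$.
\end{proof}

\end{document}
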